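\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\Bact}{\mathscr B_A}
\newcommand{\PP}{\mathscr P}
\newcommand{\Fib}{\mathscr F_A}
\newcommand{\dd}{\mathrm d}

\title{SPD Action Geometry:\\ A Short Proof from a Conserved Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many positive definite matrices \(P\) of determinant one can satisfy the same
equation \(PA=B\).  \citet{li2026} showed that they form a totally geodesic
fiber of an analytic bundle, that the one nearest the identity depends
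analytically on \(B\), and that an explicit iteration finds it at a global
linear rate with sharp stopping certificates.  We derive these results, with
the same constants, from one two-sided matrix inequality.  To prove the
inequality we differentiate a matrix exponential, observe that a certain
trace is constant along geodesics, and apply Jensen's inequality.  The
argument needs no curvature tensor, Jacobi fields, or CAT(0) projection
theory, and it never has to confine an update segment to a sublevel set.  It
also gives a stronger result: the step size can be set by the condition
number of the current iterate, in place of the initial distance to the
identity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A preconditioner \(P\) is often observed only through its action \(PA=B\) on
a few vectors.  One way to choose among the symmetric positive definite (SPD)
solutions of determinant one is to minimize
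\[
  F(P)=\tfrac12\norm{\log P}^2,
\]
half the squared distance to \(I\) in the affine-invariant Riemannian metric
(AIRM).  The main result of \citet{li2026} solves this problem in two parts.
Theorem~5 there describes the feasible set and the minimizer, called the
canonical controller.  Theorem~7 gives a globally convergent solver with
posterior certificates.

The difficult ingredient is a quadratic upper bound for \(F\) along a step.
Li bounds the sectional curvature by a commutator estimate and converts this
into a Hessian bound using Jacobi fields and the index lemma.  That bound
holds only on a ball, so a first-return argument must then keep each update
segment inside the ball.

The restriction to a ball is unnecessary.  The Hessian of \(F\) is unbounded
on the SPD cone, but along any one geodesic the second derivative of \(F\) is
bounded for all time by a constant read off at the starting point.  The
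reason is that, for \(Y_t=e^{-tZ/2}e^Xe^{-tZ/2}\),
\[
  \tr(Y_tZY_t^{-1}Z)\quad\text{does not depend on }t,
\]
and the second derivative is at most a concave function of this trace.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{A global quadratic model.}
  Lemma~\ref{lem:model} bounds \(F\) above and below by quadratics, for steps
  of every length.  We prove it by matrix calculus.

  \item \textbf{A short proof of the main result.}
  Uniqueness, analyticity, descent, all three rates, and both certificates
  follow from that lemma (Theorems~\ref{thm:bundle} and~\ref{thm:solver}).
  So do Li's inexact rate and multi-secant recovery law.

  \item \textbf{Longer certified steps.}
  The constant in the lemma depends only on a condition number.  It never
  exceeds Li's constant and can be smaller by a factor of order \(\sqrt d\)
  in dimension \(d\).
\end{enumerate}

\paragraph{Organization.}
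Section~\ref{sec:model} states the inequality, and
Sections~\ref{sec:bundle}--\ref{sec:recovery} state its consequences.  The
whole proof of the main result is in Appendices~\ref{app:model},
\ref{app:bundle}, and~\ref{app:solver}.  The remaining appendix material
proves the corollaries and compares the available proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Action fibers and projection.}
The problem, chart, residual, iteration, and sharpness example are those of
\citet{li2026}.  So are the statements of Theorems~\ref{thm:bundle}
and~\ref{thm:solver} and Corollaries~\ref{cor:inexact}
and~\ref{cor:recovery}.  We verify the chart by the same classical block
elimination.  Projection onto totally geodesic SPD submanifolds is studied by
\citet{lim2004} and \citet{tumpach2024}.  Deducing a linear rate from descent
and gradient domination goes back to \citet{polyak1963}.

\paragraph{Distance comparison.}
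The lower half of Lemma~\ref{lem:model} is the exponential metric increasing
property \citep[Theorem~6.1.4]{bhatia2007}, which we reprove.  The closest
predecessor of the upper half is the triangle inequality of
\citet[Lemma~6 of the arXiv version]{zhang2016}, proved by Toponogov's
theorem and a differential inequality in the hyperbolic plane.  Together with
the AIRM curvature bound \(-1/2\), it gives the upper half with the larger,
distance-based constant.  \citet[Theorem~3.3]{sharon2026} bound the AIRM
distance by a multiple of the log-Euclidean distance.  Their factor depends
on the condition numbers of both endpoints, whereas our bound is additive and
uses only one.

\paragraph{Hessians and matrix means.}
The Hessian formula \eqref{eq:derivatives} is known from work on Riemannian
centroids \citep{ferreira2006,rentmeesters2011,bini2013}.  Pointwise bounds
by condition numbers appear in \citet{bini2013} and \citet{yuan2020}.  The
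step length in Corollary~\ref{cor:adaptive} is the one-matrix case of the
length that \citet{bini2013} obtain from a local analysis.  Pointwise bounds
are usually made global by confining the updates to a region, as in
\citet{afsari2013} and \citet{li2026}.  Our addition is to make them global
through the conserved trace and Jensen's inequality; we know of no earlier
use of this argument.  The conservation law itself is a matrix analogue of
Clairaut's relation.

\paragraph{Scope.}
No result of \citet{li2026} is assumed.  We neither use nor reprove its
general reduction and descent statements (Theorems~1--4 and~6 there), and we
do not revisit its active-subspace implementation.

\section{A Global Quadratic Model}
\label{sec:model}

Throughout, \(\ip{\cdot}{\cdot}\) and \(\norm{\cdot}\) are the Frobenius inner
product and norm.  The AIRM on \(\SPD^d\) gives a tangent vector \(V\) at
\(P\) the length \(\norm{P^{-1/2}VP^{-1/2}}\).  Its geodesics are the curves
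\(t\mapsto Ge^{tZ}G^\top\), with \(G\) invertible and \(Z\) symmetric, and its
distance is
\begin{equation}
  \dai(GG^\top,Ge^ZG^\top)=\norm Z
  \label{eq:distance}
\end{equation}
\citep[Section~6.1]{bhatia2007}.  In particular, congruences are isometries.
These formulas identify the objects in the theorems, and we use nothing else
about the metric.

Let \(\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)\), and put
\[
  \psi(s)=s\coth s,\qquad \psi(0)=1,\qquad
  \Lambda(P)=\psi\bigl(\tfrac12\log\kappa(P)\bigr).
\]
The function \(\psi\) is even and increases on \([0,\infty)\).  Two
eigenvalues of \(\log P\) differ by at most \(\sqrt2\norm{\log P}\), so
\begin{equation}
  1\le\Lambda(P)\le\psi\bigl(\dai(I,P)/\sqrt2\bigr).
  \label{eq:radius}
\end{equation}

\begin{lemma}[Two-sided quadratic model]
\label{lem:model}
Let \(G\) be invertible, \(P=GG^\top\), and \(X=-\log(G^\top G)\).  For every
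symmetric \(Z\),
\begin{equation}
  \boxed{\;
  \tfrac12\norm Z^2
  \le F(Ge^ZG^\top)-F(P)+\ip XZ
  \le\tfrac12\Lambda(P)\norm Z^2.\;}
  \label{eq:model}
\end{equation}
\end{lemma}

\section{Action Fibers and the Canonical Controller}
\label{sec:bundle}

We keep the notation of \citet{li2026}.  Let \(A\in\mathbb R^{d\times m}\)
have rank \(m\), where \(1\le m<d\), and let \(n=d-m\).  Define
\begin{gather*}
  \PP_d=\{P\in\SPD^d:\det P=1\},\qquad
  \Bact=\{B:A^\top B\in\SPD^m\},\\
  \Fib(B)=\{P\in\PP_d:PA=B\}.
\end{gather*}
Write \(A=UC\), with \(C\) invertible and \(Q=[U,V]\) orthogonal.  For
\(B\in\Bact\) and \(\Sigma\in\PP_n\), set
\[
  \begin{pmatrix}M\\N\end{pmatrix}=Q^\top BC^{-1},\qquad
  L=\begin{pmatrix}I_m&0\\NM^{-1}&I_n\end{pmatrix},\qquad
  \mathcal Q_\Sigma=M\oplus(\det M)^{-1/n}\Sigma.
\]
The chart, objective, and residual are
\begin{align*}
  \Phi_A(B,\Sigma)&=QL\mathcal Q_\Sigma L^\top Q^\top,
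  &f_B(\Sigma)&=F(\Phi_A(B,\Sigma)),\\
  \mathcal R(\Sigma)
  &=\log\bigl(\mathcal Q_\Sigma^{-1/2}L^{-1}L^{-\top}
    \mathcal Q_\Sigma^{-1/2}\bigr),
  &W_B(\Sigma)&=\mathcal R_{22}(\Sigma)
    -\tfrac1n\tr\mathcal R_{22}(\Sigma)\,I_n,
\end{align*}
where \(\mathcal R_{22}\) is the lower right \(n\times n\) block.  By
congruence invariance,
\(f_B(\Sigma)=\frac12\dai(L^{-1}L^{-\top},\mathcal Q_\Sigma)^2\), which is
the form used by Li.

\begin{theorem}[Action bundle; \citealp{li2026}, Theorem~5]
\label{thm:bundle}
\leavevmode
\begin{enumerate}
  \item[(a)] The map \(B\mapsto(M,N)\) identifies \(\Bact\) with
  \(\SPD^m\times\mathbb R^{n\times m}\).  The map
  \(\Phi_A:\Bact\times\PP_n\to\PP_d\) is a real-analytic diffeomorphism, and
  \(\Phi_A(B,\Sigma)A=B\).

  \item[(b)] For \(B\in\Bact\), the set \(\Fib(B)\) is a closed, totally
  geodesic, isometric copy of \(\PP_n\).

  \item[(c)] Exactly one point \(s_A(B)=\Phi_A(B,\Sigma_\star)\) of
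  \(\Fib(B)\) is nearest to \(I\), and \(\Sigma_\star\) is the only zero of
  \(W_B\).

  \item[(d)] Both \(s_A(B)\) and \(\dai(I,s_A(B))^2\) are real analytic in
  \(B\).  For invertible \(D\) and orthogonal \(R\), one has
  \(s_{AD}(BD)=s_A(B)\) and \(s_{RA}(RB)=Rs_A(B)R^\top\).
\end{enumerate}
\end{theorem}

Let \(\mathbb S_0^n\) be the space of symmetric trace-free \(n\times n\)
matrices, and abbreviate
\[
  \Sigma[Z]=\Sigma^{1/2}e^Z\Sigma^{1/2}.
\]
For each \(\Sigma\in\PP_n\), the map \(Z\mapsto\Sigma[Z]\) is an analytic
diffeomorphism \(\mathbb S_0^n\to\PP_n\), with inverse
\(\Sigma'\mapsto\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\).  Step~2 of
Appendix~\ref{app:bundle} shows that Lemma~\ref{lem:model}, restricted to a
fiber, reads
\begin{equation}
  \tfrac12\norm Z^2
  \le f_B(\Sigma[Z])-f_B(\Sigma)+\ip{W_B(\Sigma)}Z
  \le\tfrac12\Lambda(\Phi_A(B,\Sigma))\norm Z^2,
  \qquad Z\in\mathbb S_0^n.
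  \label{eq:fiber-model}
\end{equation}

\section{The Certified Solver}
\label{sec:solver}

Fix \(B\in\Bact\) and any \(\Sigma_0\in\PP_n\).  For a sequence
\((\Sigma_k)\), write
\[
  P_k=\Phi_A(B,\Sigma_k),\qquad
  W_k=W_B(\Sigma_k),\qquad
  \Delta_k=f_B(\Sigma_k)-f_B(\Sigma_\star).
\]
Set \(D_0=\dai(I,P_0)\), \(L_0=\psi(D_0/\sqrt2)\), and \(q_0=1-1/L_0\).

\subsection{Fixed steps}

\begin{theorem}[Certified solver; \citealp{li2026}, Theorem~7]
\label{thm:solver}
The iterates \(\Sigma_{k+1}=\Sigma_k[W_k/L_0]\) remain in \(\PP_n\) and obey
\begin{gather}
  f_B(\Sigma_{k+1})\le f_B(\Sigma_k)-\frac{\norm{W_k}^2}{2L_0},
  \label{eq:descent}\\
  \Delta_k\le\frac{D_0^2}2q_0^k,\qquad
  \dai(\Sigma_k,\Sigma_\star)=\dai(P_k,s_A(B))\le D_0q_0^{k/2},\qquad
  \norm{W_k}\le\sqrt{L_0}\,D_0q_0^{k/2}.
  \label{eq:rates}
\end{gather}
They satisfy the posterior certificates
\begin{equation}
  \dai(P_k,s_A(B))\le\norm{W_k},\qquad
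  0\le\Delta_k\le\tfrac12\norm{W_k}^2,
  \label{eq:certificates}
\end{equation}
whose constants are sharp.  If \(D_0>0\) and \(\chi_0=-\log q_0\), the three
quantities in \eqref{eq:rates} are at most \(\varepsilon_f\),
\(\varepsilon_x\), and \(\varepsilon_r\) once \(k\) reaches, respectively,
\begin{equation}
  \frac1{\chi_0}\Bigl[\log\frac{D_0^2}{2\varepsilon_f}\Bigr]_+,\qquad
  \frac2{\chi_0}\Bigl[\log\frac{D_0}{\varepsilon_x}\Bigr]_+,\qquad
  \frac2{\chi_0}\Bigl[\log\frac{\sqrt{L_0}D_0}{\varepsilon_r}\Bigr]_+.
  \label{eq:counts}
\end{equation}
\end{theorem}

\subsection{Adaptive and inexact steps}

Since \eqref{eq:fiber-model} holds for every \(Z\), a different update rule
only requires a different substitution.

\begin{corollary}[Condition-number steps]
\label{cor:adaptive}
Let \(\ell_k=\Lambda(P_k)\) and \(\Sigma_{k+1}=\Sigma_k[W_k/\ell_k]\).  Then
\(\ell_k\le L_0\), all conclusions of Theorem~\ref{thm:solver} hold, and
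\(\Delta_k\le\Delta_0\prod_{j<k}(1-1/\ell_j)\).
\end{corollary}

\begin{corollary}[Inexact residuals; \citealp{li2026}, Corollary~3]
\label{cor:inexact}
Let \(\widehat D\ge D_0\) and \(0\le\delta<1\), and put
\[
  \widehat\ell=\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2
  \psi(\widehat D/\sqrt2),\qquad
  \eta=\frac1{(1-\delta)\widehat\ell}.
\]
Suppose \(\Sigma_{k+1}=\Sigma_k[\eta\widetilde W_k]\), where
\(\widetilde W_k\in\mathbb S_0^n\) and
\(\norm{\widetilde W_k-W_k}\le\frac\delta{1+\delta}\norm{\widetilde W_k}\).
Then \eqref{eq:descent}--\eqref{eq:certificates} hold with
\((D_0,L_0,q_0)\) replaced by
\((\widehat D,\widehat\ell,1-1/\widehat\ell)\), and
\((1-\delta)\norm{W_k}\le\norm{\widetilde W_k}\le(1+\delta)\norm{W_k}\).
\end{corollary}

\section{Multi-Secant Recovery}
\label{sec:recovery}

Let \(H\in\SPD^d\), suppose \(c_H=(\det H)^{1/d}\) is known, and put
\(P_\star=c_HH^{-1}\).  Let the matrices \(S^{(k)}\) have full column ranks
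\(1\le r_k\le d-1\) and increasing column spaces.  The sets
\[
  \mathscr C_k=\{P\in\PP_d:PHS^{(k)}=c_HS^{(k)}\}
\]
decrease with \(k\) and contain \(P_\star\).

\begin{corollary}[Nested projections; \citealp{li2026}, Theorem~8]
\label{cor:recovery}
Starting from any \(P^{(0)}\in\PP_d\), each \(\mathscr C_k\) has a unique
point \(P^{(k)}\) nearest to \(P^{(k-1)}\).  After a congruence, it is the
limit of the iteration in Theorem~\ref{thm:solver}.  Moreover,
\begin{equation}
  \dai(P^{(k)},P_\star)^2+\dai(P^{(k-1)},P^{(k)})^2
  \le\dai(P^{(k-1)},P_\star)^2.
  \label{eq:pythagoras}
\end{equation}
If \(r_k=d-1\), then \(P^{(k)}=P_\star\).  If \(r_k\le d-2\), then
\(\mathscr C_k\) is infinite.
\end{corollary}

Li's energy and length bounds follow by summing \eqref{eq:pythagoras} and
applying Cauchy--Schwarz.  With \(b\) new directions per round, rank \(d-1\)
is reached in \(\lceil(d-1)/b\rceil\) rounds.

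\section{Discussion}
\label{sec:discussion}

\paragraph{Why no confinement is needed.}
A radius-based Hessian bound allows the worst direction at every point.  A
geodesic cannot keep choosing that direction.  As two log-eigenvalues
separate, the conserved trace forces the velocity component that couples them
to become small.  This is why the starting point controls the whole geodesic.

\paragraph{Size and limits of the improvement.}
Take \(d=2p+1\), \(A=B=e_1\), and
\(\Sigma_0=e^aI_p\oplus e^{-a}I_p\) with \(a>0\).  Here
\(W_B(\Sigma)=-\log\Sigma\), so a step with constant \(\ell\) multiplies
\(\log\Sigma\) by \(1-1/\ell\).  The fixed rule uses
\(L_0=\psi(a\sqrt p)\ge a\sqrt p\), while the adaptive rule uses
\(\ell_k\le\psi(a)\) in every dimension.  When \(p=1\) the two initial
constants agree, consistent with the sharpness of \(L_0\) among bounds that
depend only on the radius.  Like the original results, ours do not address
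bit complexity.

\section*{Reproducibility Statement}

No claim rests on computation.  Beyond linear algebra and calculus, the proofs
use the AIRM formulas recalled in Section~\ref{sec:model} and the
real-analytic implicit function theorem.

\section*{Broader Impact Statement}

This work simplifies the analysis of an existing matrix algorithm.  We foresee
no direct societal effect.

\begin{thebibliography}{99}

\bibitem[Afsari et~al.(2013)]{afsari2013}
B.~Afsari, R.~Tron, and R.~Vidal.
On the convergence of gradient descent for finding the Riemannian center of
mass.
\emph{SIAM Journal on Control and Optimization}, 51(3):2230--2260, 2013.

\bibitem[Bhatia(2007)]{bhatia2007}
R.~Bhatia.
\emph{Positive Definite Matrices}.
Princeton University Press, 2007.

\bibitem[Bini \& Iannazzo(2013)]{bini2013}
D.~A. Bini and B.~Iannazzo.
Computing the Karcher mean of symmetric positive definite matrices.
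\emph{Linear Algebra and its Applications}, 438(4):1700--1710, 2013.

\bibitem[Ferreira et~al.(2006)]{ferreira2006}
R.~Ferreira, J.~Xavier, J.~P. Costeira, and V.~Barroso.
Newton method for Riemannian centroid computation in naturally reductive
homogeneous spaces.
In \emph{Proceedings of ICASSP}, 2006.

\bibitem[Li(2026)]{li2026}
Z.~Li.
Optimization geometrodynamics: Variational reduction and interaction
curvature.
arXiv:2607.06723, 2026.

\bibitem[Lim(2004)]{lim2004}
Y.~Lim.
Best approximation in Riemannian geodesic submanifolds of positive definite
matrices.
\emph{Canadian Journal of Mathematics}, 56(4):776--793, 2004.

\bibitem[Polyak(1963)]{polyak1963}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics},
3(4):864--878, 1963.

\bibitem[Rentmeesters \& Absil(2011)]{rentmeesters2011}
Q.~Rentmeesters and P.-A. Absil.
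Algorithm comparison for Karcher mean computation of rotation matrices and
diffusion tensors.
In \emph{Proceedings of EUSIPCO}, 2011.

\bibitem[Sharon \& Wendland(2026)]{sharon2026}
N.~Sharon and H.~Wendland.
Multilevel kernel approximation of log-Euclidean manifold-valued functions.
arXiv:2611.08817, 2026.

\bibitem[Tumpach \& Larotonda(2024)]{tumpach2024}
A.~B. Tumpach and G.~Larotonda.
Totally geodesic submanifolds in the manifold SPD of symmetric
positive-definite real matrices.
\emph{Information Geometry}, 7(S2):913--942, 2024.

\bibitem[Yuan et~al.(2020)]{yuan2020}
X.~Yuan, W.~Huang, P.-A. Absil, and K.~A. Gallivan.
Computing the matrix geometric mean: Riemannian versus Euclidean conditioning,
implementation techniques, and a Riemannian BFGS method.
\emph{Numerical Linear Algebra with Applications}, 27(5):e2321, 2020.

\bibitem[Zhang \& Sra(2016)]{zhang2016}
H.~Zhang and S.~Sra.
First-order methods for geodesically convex optimization.
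In \emph{Conference on Learning Theory}, pp.~1617--1638, 2016.
arXiv:1602.06053.

\end{thebibliography}

\appendix

\section{Proof of the Quadratic Model}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let \(\norm Z=1\) and \(h(t)=F(Ge^{tZ}G^\top)\).  By Taylor's theorem it
suffices to show that \(h'(0)=-\ip XZ\) and that
\(1\le h''(t)\le\Lambda(P)\) for all real \(t\).

\paragraph{Step 1: derivatives.}
Put \(Y_t=e^{-tZ/2}e^Xe^{-tZ/2}\) and \(X_t=\log Y_t\).  The matrix
\(Y_t^{-1}=e^{tZ/2}G^\top Ge^{tZ/2}\) is similar to \(Ge^{tZ}G^\top\), so
\(h(t)=\frac12\norm{X_t}^2\).  Differentiating \(e^{X_t}=Y_t\) by Duhamel's
formula gives
\[
  \int_0^1e^{\tau X_t}\dot X_te^{(1-\tau)X_t}\,\dd\tau
  =-\tfrac12(ZY_t+Y_tZ).
\]
Fix \(t\) and read this identity in an orthonormal eigenbasis of \(X_t\).  Let
\(x_i\) be the eigenvalues, \(z_{ij}\) the entries of \(Z\), and
\(s_{ij}=(x_i-x_j)/2\).  After division by \(e^{(x_i+x_j)/2}\), entry
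\((i,j)\) becomes
\[
  (\dot X_t)_{ij}\,\frac{\sinh s_{ij}}{s_{ij}}=-z_{ij}\cosh s_{ij},
  \qquad\text{that is,}\qquad
  (\dot X_t)_{ij}=-\psi(s_{ij})z_{ij},
\]
where the quotient is \(1\) if \(s_{ij}=0\).  In particular
\((\dot X_t)_{ii}=-z_{ii}\).  Hence, for every \(t\),
\begin{equation}
  h'(t)=\ip{X_t}{\dot X_t}=-\ip{X_t}Z,\qquad
  h''(t)=-\ip{\dot X_t}Z=\sum_{i,j}z_{ij}^2\,\psi(s_{ij}).
  \label{eq:derivatives}
\end{equation}
Since \(\sum z_{ij}^2=1\) and \(\psi\ge1\), we have \(h''\ge1\).

\paragraph{Step 2: the conserved trace.}
Because \(Z\) commutes with \(e^{tZ/2}\), the matrix \(Y_tZY_t^{-1}Z\) is
similar to \(e^XZe^{-X}Z\).  By the symmetry \(z_{ij}=z_{ji}\), its trace is
\[
  \sum_{i,j}z_{ij}^2e^{2s_{ij}}
  =\sum_{i,j}z_{ij}^2\cosh 2s_{ij}=1+2J,
  \qquad J=\sum_{i,j}z_{ij}^2\sinh^2s_{ij}.
\]
So \(J\) does not depend on \(t\).  At \(t=0\) every \(|s_{ij}|\) is at most
\(\frac12\log\kappa(P)\), and therefore
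\(J\le\sinh^2(\frac12\log\kappa(P))\).

\paragraph{Step 3: Jensen's inequality.}
We have
\[
  \psi(s)=\int_0^1\frac{\dd\tau}{1-\tau^2\tanh^2s}=\omega(\sinh^2s),
  \qquad
  \omega(u)=\int_0^1\frac{1+u}{1+(1-\tau^2)u}\,\dd\tau.
\]
The last integrand has \(u\)-derivative \(\tau^2/(1+(1-\tau^2)u)^2\), so
\(\omega\) is increasing and concave on \([0,\infty)\).  Thus
\[
  h''(t)=\sum_{i,j}z_{ij}^2\,\omega(\sinh^2s_{ij})
  \le\omega(J)\le\psi\bigl(\tfrac12\log\kappa(P)\bigr)=\Lambda(P).
  \qedhere
\]
\end{proof}

\section{Proof of the Action Bundle Theorem}
\label{app:bundle}

\begin{proof}[Proof of Theorem~\ref{thm:bundle} and \eqref{eq:fiber-model}]
The four steps prove parts (a)--(d) in order.

\paragraph{Step 1: the chart.}
The map \(B\mapsto(M,N)\) is a linear isomorphism and
\(A^\top B=C^\top MC\), which gives the description of \(\Bact\).  Block
elimination,
\[
  Q^\top PQ=\begin{pmatrix}M&N^\top\\N&K\end{pmatrix}
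  =L(M\oplus S)L^\top,\qquad S=K-NM^{-1}N^\top,
\]
is a bijection between \(P\in\SPD^d\) and
\((M,N,S)\in\SPD^m\times\mathbb R^{n\times m}\times\SPD^n\), rational in both
directions.  The first block column is \(Q^\top PU=Q^\top(PA)C^{-1}\), so
\((M,N)\) are the coordinates of \(B=PA\).  Since \(\det P=\det M\det S\), the
map \(P\mapsto(PA,(\det M)^{1/n}S)\) is an analytic bijection
\(\PP_d\to\Bact\times\PP_n\) with analytic inverse \(\Phi_A\).

\paragraph{Step 2: the fibers.}
Fix \((B,\Sigma)\) and take \(G=QL\mathcal Q_\Sigma^{1/2}\).  Directly from
the definitions,
\[
  \Phi_A(B,\Sigma[tZ])=Ge^{t(0\oplus Z)}G^\top,\qquad
  -\log(G^\top G)=\mathcal R(\Sigma),\qquad Z\in\mathbb S_0^n.
\]
So \(\Phi_A(B,\cdot)\) sends each geodesic \(\Sigma[tZ]\) to an ambient
geodesic of the same speed.  These geodesics leave \(\Sigma\) in every
direction and reach every point of \(\PP_n\).  Hence the fiber is totally
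geodesic and, by \eqref{eq:distance}, isometric to \(\PP_n\).  It is closed
because its defining equations are continuous.  Finally,
\(\ip{\mathcal R(\Sigma)}{0\oplus Z}=\ip{W_B(\Sigma)}Z\), so
Lemma~\ref{lem:model} for \(G\) and \(0\oplus Z\) is \eqref{eq:fiber-model}.

\paragraph{Step 3: the nearest point.}
Sublevel sets of \(F\) are exponentials of closed balls, hence compact, so
\(F\) attains a minimum on the closed fiber.  By \eqref{eq:fiber-model}, the
gradient of \(Z\mapsto f_B(\Sigma[Z])\) at \(0\) is \(-W_B(\Sigma)\).  The
critical points of \(f_B\) are therefore the zeros of \(W_B\).  At any such
zero \(\Sigma_\star\), the lower bound in \eqref{eq:fiber-model} says
\begin{equation}
  f_B(\Sigma)\ge f_B(\Sigma_\star)+\tfrac12\dai(\Sigma,\Sigma_\star)^2
  \qquad\text{for all }\Sigma\in\PP_n.
  \label{eq:growth}
\end{equation}
So there is exactly one critical point, and it is the minimizer.

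\paragraph{Step 4: analyticity and equivariance.}
Fix \(B_0\), with minimizer \(\Sigma_\star\).  The function
\((B,Z)\mapsto f_B(\Sigma_\star[Z])\) is analytic.  By \eqref{eq:growth}, at
\((B_0,0)\) its \(Z\)-gradient vanishes and its \(Z\)-Hessian is at least the
identity.  The analytic implicit function theorem gives an analytic branch of
critical points for \(B\) near \(B_0\), and by Step~3 these are the
minimizers.  Thus \(s_A\) and \(2F\circ s_A\) are analytic.

The pairs \((A,B)\) and \((AD,BD)\) define the same fiber.  The map
\(P\mapsto RPR^\top\) preserves \(F\) and carries that fiber onto the fiber of
\((RA,RB)\).  Both identities in (d) follow from uniqueness.
\end{proof}

\section{Proofs for the Solver and Recovery}

\subsection{Fixed steps}
\label{app:solver}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Let \(\Sigma\in\PP_n\), \(W=W_B(\Sigma)\), and
\(\Delta=f_B(\Sigma)-f_B(\Sigma_\star)\).  Let
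\(\ell\ge\Lambda(\Phi_A(B,\Sigma))\).  Since \(W\in\mathbb S_0^n\), the point
\(\Sigma[W/\ell]\) lies in \(\PP_n\).  We claim
\begin{equation}
  \dai(\Sigma,\Sigma_\star)^2
  \le2\Delta
  \le\norm W^2
  \le2\ell\bigl(f_B(\Sigma)-f_B(\Sigma[W/\ell])\bigr)
  \le2\ell\Delta.
  \label{eq:chain}
\end{equation}
The first inequality is \eqref{eq:growth}.  For the second, choose \(Z\) with
\(\Sigma[Z]=\Sigma_\star\); the lower bound in \eqref{eq:fiber-model} gives
\(2\Delta\le2\ip WZ-\norm Z^2\le\norm W^2\).  The third is the upper bound in
\eqref{eq:fiber-model} at \(Z=W/\ell\).  The fourth is the minimality of
\(\Sigma_\star\).

The first two inequalities give \eqref{eq:certificates}.  If
\(f_B(\Sigma_k)\le f_B(\Sigma_0)\), then \(\Lambda(P_k)\le L_0\) by
\eqref{eq:radius}.  So \eqref{eq:chain} applies at \(\Sigma_k\) with
\(\ell=L_0\) and gives \eqref{eq:descent}; by induction it applies for every
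\(k\).  It yields \(\Delta_k\le L_0(\Delta_k-\Delta_{k+1})\), and hence
\[
  \Delta_k\le q_0^k\Delta_0\le\tfrac12D_0^2q_0^k.
\]
Substituting this into \eqref{eq:chain} gives the other two rates in
\eqref{eq:rates}, where the equality of distances is
Theorem~\ref{thm:bundle}(b).  Taking logarithms gives \eqref{eq:counts}.

For sharpness, take \(d=3\), \(A=B=e_1\), and \(Q=I\).  Then
\(\Phi_A(B,\Sigma)=1\oplus\Sigma\), \(W_B(\Sigma)=-\log\Sigma\), and
\(\Sigma_\star=I\), so both upper bounds in \eqref{eq:certificates} are
equalities.
\end{proof}

The same example shows that \(\psi(D/\sqrt2)\) is the best Hessian bound in
terms of the radius \(D\) alone.  At
\(\Sigma=\operatorname{diag}(e^{D/\sqrt2},e^{-D/\sqrt2})\), a unit
off-diagonal \(Z\) gives \(h''(0)=\psi(D/\sqrt2)\) in \eqref{eq:derivatives}.

\subsection{Adaptive and inexact steps}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
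Apply \eqref{eq:chain} with \(\ell=\ell_k\).  It gives
\(\Delta_{k+1}\le(1-1/\ell_k)\Delta_k\), so the objective does not increase
and \(\ell_k\le L_0\) by \eqref{eq:radius}.  The factors \(2\ell_k\) in
\eqref{eq:chain} may then be raised to \(2L_0\), and the preceding proof
applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inexact}]
The hypothesis and the triangle inequality give
\(\norm{\widetilde W_k-W_k}\le\delta\norm{W_k}\).  This implies the stated
bounds on \(\norm{\widetilde W_k}\), and also
\(\ip{W_k}{\widetilde W_k}\ge(1-\delta)\norm{W_k}^2\).  If
\(f_B(\Sigma_k)\le f_B(\Sigma_0)\), then \eqref{eq:radius} and
\eqref{eq:fiber-model} at \(Z=\eta\widetilde W_k\) give
\[
  f_B(\Sigma_k)-f_B(\Sigma_{k+1})
  \ge\Bigl(\eta(1-\delta)
   -\tfrac12\psi(\widehat D/\sqrt2)\,\eta^2(1+\delta)^2\Bigr)\norm{W_k}^2
  =\frac{\norm{W_k}^2}{2\widehat\ell}.
\]
Use this in place of the third inequality of \eqref{eq:chain} and conclude as
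in Appendix~\ref{app:solver}.
\end{proof}

\subsection{Nested projections}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Let \(T=(P^{(k-1)})^{1/2}\).  The isometry \(P\mapsto T^{-1}PT^{-1}\) of
\(\PP_d\) sends \(P^{(k-1)}\) to \(I\).  It sends \(\mathscr C_k\) to the
fiber with \(A=THS^{(k)}\) and \(B=c_HT^{-1}S^{(k)}\), for which
\(A^\top B=c_H(S^{(k)})^\top HS^{(k)}\succ0\).  Theorems~\ref{thm:bundle}
and~\ref{thm:solver} therefore apply, and \eqref{eq:pythagoras} is
\eqref{eq:growth} at the image of \(P_\star\).  The fiber is a copy of
\(\PP_{d-r_k}\), which is one point if \(r_k=d-1\) and is infinite otherwise.
\end{proof}

\section{Closest-Work Comparison}
\label{app:comparison}

Table~\ref{tab:comparison} lists what each route needs in order to obtain the
quadratic upper bound for \(F\), counting the work inside cited results.

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{@{}p{0.24\textwidth}p{0.39\textwidth}p{0.30\textwidth}@{}}
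\toprule
Route & Ingredients & Resulting bound\\
\midrule
\citet{li2026}
& Curvature tensor, commutator estimate, Jacobi fields, index lemma, and a
first-return argument for each update rule
& Radius constant, inside a sublevel set\\[4pt]
\citet{zhang2016}, applied to the AIRM
& Curvature tensor, commutator estimate, Toponogov's theorem, hyperbolic law
of cosines, and a differential inequality
& Radius constant, for all steps\\[4pt]
Explicit Hessian bounds \citep{bini2013,yuan2020}
& Derivative of the matrix logarithm
& Condition-number constant at one point; a finite step needs a further
argument\\[4pt]
Lemma~\ref{lem:model}
& Derivative of the matrix exponential, invariance of the trace, and Jensen's
inequality
& Condition-number constant, for all steps\\
\bottomrule
\end{tabular}
\caption{Routes to the upper bound behind the certified solver.}
\label{tab:comparison}
\end{table}

The computation in Lemma~\ref{lem:model} also supplies the lower bound.  This
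replaces the appeals to CAT(0) convexity and the Hadamard projection theorem
in the original proof of Theorem~\ref{thm:bundle}.

\end{document}
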